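# The approximation error of integer-weight neural networks in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao, Zhou and Yan showed that a step network with $n$-bit integer weights approximates a Lipschitz function of one variable with error at most $1$, for Lipschitz constants up to about $2^{n-1}$. We determine the corresponding error in every dimension $d\ge2$, up to powers of $n$. On the class $\mathrm{Lip}_M\alpha$, with no limit on the number of neurons, it is $M2^{-n\alpha}+M^{(d-1)/(2\alpha+d-1)}$ in both $L^2$ and $L^\infty$. The second term is the cost of integer output weights, and its lower bound holds for all integer-valued activation functions. The upper bound is attained with output weights $\pm1$, an integer constant term and a nearly optimal number of neurons.

**Keywords:** Neural networks, Integer weights, Approximation, Ridge functions, Lower bounds.

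## 1. Introduction

The threshold neuron goes back to McCulloch and Pitts [12]. For real weights, the approximation power of one hidden layer is now well understood. Cybenko [5] proved density. The work of Petrushev [15], Yang and Zhou [17], and Mao, Siegel and Xu [10] shows that $N$ step neurons approximate an $\alpha$-Hölder function of $d$ variables with error $O(N^{-\alpha/d})$, and that this rate is optimal up to a logarithm.

Hardware stores weights as short integers. Draghici [6] studied classification under this restriction. Approximation theorems for quantized weights were proved by Güntürk and Li [7], Beknazaryan [3], and Ou, Schenkel and Bölcskei [14], whose constructions use several hidden layers and other activation functions.

Bao, Zhou and Yan [2] considered one hidden layer of step neurons with $n$-bit integer weights and thresholds and integer output weights. Their results concern the interval $[0,1]$. Their Theorem 2 says that integer output weights add at most $1/4$ to the squared $L^2$ error. Their Theorem 3 gives uniform error at most $1$ for Lipschitz constant $(2^n-1)/2$, under a finiteness condition on level sets. In several variables they suggested a different, box-shaped neuron, and left the ordinary network for further study.

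We treat the ordinary network in every dimension $d\geq 2$. Let $E_p(n,M)$ be its worst-case $L^p$ error on $\mathrm{Lip}_M\alpha$, with any number of neurons allowed, and put
$$\gamma=\frac{d-1}{2\alpha+d-1}.$$
We prove that, for all $n\ge1$ and $M\ge1$,
$$c\left[\frac{M}{(n2^n)^{\alpha}}+\Big(\frac{M}{n^{10\alpha}}\Big)^{\gamma}\right]\le E_2(n,M)\le E_\infty(n,M)\le C\left[M\Big(\frac{n^2}{2^n}\Big)^{\alpha}+M^{\gamma}\right].\tag{1}$$
For $d=1$ the exponent $\gamma$ is zero, in agreement with the bounded errors of [2]. For $d\ge2$ we obtain two conclusions: (i) integer output weights cost $M^{\gamma+o(1)}$ whenever $n=M^{o(1)}$, however wide the network is; (ii) about $\frac{2}{2\alpha+d-1}\log_2M$ bits are necessary and sufficient to reach this error.

The main novelty is the lower bound in (i). The lower bounds in [10,17] tend to zero as the width grows. The related half-space discrepancy bound of Alexander [1] also depends on the number of points. Our argument instead separates the neurons by direction, using local filters that almost preserve integer values.

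For real hidden weights, the upper bound $CM^\gamma$ can be deduced from [17] and Matoušek's discrepancy theorem [11], which Ma, Siegel and Xu [9] applied to step networks. The new part of our upper bound is that nearly the shortest possible integers suffice. The construction uses Fourier series to obtain integer directions, as in Mhaskar and Micchelli [13], and a discrete form of the Plancherel estimate for output weights in [10].

Section 2 gives the definitions and the quoted facts. Section 3 proves first the lower bounds and then the upper bounds. Section 4 states what remains open.

## 2. Preliminaries

Throughout, $d\ge2$, $0<\alpha\le1$, $\Omega=[0,1]^d$ and $\Omega'=[\frac14,\frac34]^d$. Positive constants $c,C,C_1,\dots$ depend only on $d$ and $\alpha$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_\infty$ for the supremum over all of $\Omega$. We put $e(t)=\exp(2\pi it)$ and $\hat g(\xi)=\int g(x)e(-\xi\cdot x)\,dx$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$.

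Let $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=0$ for $t<0$. A step network is a function
$$G(x)=z_0+\sum_{i=1}^N z_i\,\sigma(w_i\cdot x+\theta_i).\tag{2}$$
The constant $z_0=z_0\sigma(0)$ can be regarded as one more neuron. The *mass* of (2) is $\sum_{i\ge1}|z_i|$.

**Definition 1.** *Let $Q=2^n-1$. The class $\mathrm{NW}_n^{\mathbb R}$ consists of the networks (2) with $N$ arbitrary, $z_i\in\mathbb R$, $w_i\in\mathbb Z^d$, $\theta_i\in\mathbb Z$ and $|w_i|_\infty,|\theta_i|\le Q$. The class $\mathrm{NW}_n$ consists of those with all $z_i\in\mathbb Z$.*

**Definition 2.** *The class $\mathrm{Lip}_M\alpha$ consists of the real functions on $\Omega$ with $|f(x)-f(y)|\le M|x-y|^\alpha$. We put*
$$E_p(n,M)=\sup_{f\in \mathrm{Lip}_M\alpha}\ \inf_{G\in \mathrm{NW}_n}\|f-G\|_p .$$

**Definition 3.** *A ridge sum of size at most $V$ is a finite sum $\sum_i g_i(u_i\cdot x)$, where the directions $u_i$ are unit vectors and the $g_i$ are real Borel functions with $\sum_i\sup|g_i|\le V$. It is an integer ridge sum if every $g_i$ is integer-valued.*

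Integer ridge sums include networks with arbitrary real hidden weights, integer output weights and any locally bounded integer-valued Borel activation, such as a rounded ReLU.

**Definition 4.** *For an integer $D\ge1$, a cell of level $D$ is a maximal subset of $\Omega$ on which $\lfloor w\cdot x\rfloor$ is constant for every $w\in\mathbb Z^d$ with $|w|_\infty\le D$.*

**Definition 5.** *A local multiplier is a bounded function $\mu$ on $\mathbb R^d$ that is the Fourier transform of a distribution supported in $[-\frac18,\frac18]^d$. For $h\in L^2(\Omega)$, we obtain $T_\mu h$ by extending $h$ by zero, multiplying its Fourier transform by $\mu$, inverting, and restricting to $\Omega'$.*

We use three published facts.

**(F1)** (Matoušek [11].) Suppose a set system on a finite set $I$ induces at most $C_0k^d$ subsets on every $k$-element subset, $k\geq1$. Then there are signs $\chi_i=\pm1$ whose sum over every set of the system has modulus at most $C(C_0,d)|I|^{(d-1)/(2d)}$.

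**(F2)** (Rudin–Shapiro [16].) If $K$ is a power of $2$, there are signs $\eta_0,\dots,\eta_{K-1}$ with $|\sum_k\eta_ke(kt)|\le\sqrt{2K}$ for all real $t$.

**(F3)** (Bernstein's inequality.) A trigonometric polynomial $h$ with frequencies in $|\xi|_\infty\le R$ satisfies $\sup|\partial_ih|\le2\pi R\sup|h|$, where the suprema are over $\mathbb R^d$.

## 3. Main results

We begin with what integer networks cannot do. The first two lemmas bound the output weights of a network in terms of its values.

**Lemma 1.** *A cell of level $D$ has diameter at most $\sqrt d/D$ and contains a point of $q^{-1}\mathbb Z^d$ for some positive integer $q\le(2D)^C$. Its volume is either zero or at least $(2D)^{-C}$.*

*Proof.* The choices $w=D\mathbf e_i$ give the diameter bound. A cell is convex, so it contains the relative interior of its closure. The closure is a polytope, each of whose vertices solves $d$ independent equations $w\cdot x=k$ with $k\in\mathbb Z$ and $|w|_\infty\le D$. By Cramer's rule, the coordinates of a vertex have a common denominator at most $\Delta=d!D^d$.

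If the cell has dimension $j$, choose $j+1$ affinely independent vertices. Their barycenter lies in the cell and has denominator at most $(d+1)\Delta^{d+1}$. If $j=d$, they span a simplex of volume at least $1/(d!\Delta^{d+1})$. ∎

**Lemma 2.** *Let $G$ be a network (2) with real parameters, and let $S=\operatorname{ess\,sup}_\Omega|G|$. Almost everywhere on $\Omega$, $G$ equals a ridge sum of size at most $(4N+1)S$, with directions parallel to the $w_i$ or to $\mathbf e_1$. It is an integer ridge sum if all $z_i\in\mathbb Z$. If $G\in \mathrm{NW}_n^{\mathbb R}$, its size is at most $2^{Cn}\|G\|_2$.*

*Proof.* Absorb into $z_0$ the neurons that are constant on the interior of $\Omega$. Merge neurons with the same hyperplane, using $\sigma(-t)=1-\sigma(t)$ for $t\neq0$. Both operations preserve integrality. Each remaining $z_i$, $i\ge1$, is the jump of $G$ at a generic point of its hyperplane, so $|z_i|\le2S$. Hence $|z_0|\le(2N+1)S$. We regard $z_0$ as a ridge function with direction $\mathbf e_1$.

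If $G\in \mathrm{NW}_n^{\mathbb R}$, at most $(2Q+1)^{d+1}$ neurons remain. Also $G$ is constant on the cells of level $Q$, so Lemma 1 gives $S\le2^{Cn}\|G\|_2$. ∎

**Lemma 3.** *Let $\mu$ be a local multiplier. Then $T_\mu[e(\xi\cdot x)]=\mu(\xi)e(\xi\cdot x)$. If $u$ is a unit vector and $g\in L^2(\mathbb R)$, then*
$$\|g(u\cdot x)\|_2\le C\|g\|_{L^2(\mathbb R)},\qquad T_\mu[g(u\cdot x)]=h(u\cdot x),\quad\text{where }\hat h(s)=\mu(su)\hat g(s).$$

*Proof.* The operator is convolution with a distribution supported in $[-\frac18,\frac18]^d$. Cutting the input off outside $\Omega$ therefore does not affect the output on $\Omega'$. This gives the formula for exponentials. The norm bound follows by integrating first in a coordinate with $|u_i|\ge d^{-1/2}$. The last formula follows from Fourier inversion for Schwartz $g$, and then from density and the norm bound. ∎

When applying Lemma 3 to a ridge sum of size at most $V$, we first set each $g_i$ to zero outside $[-\sqrt d,\sqrt d]$. This changes nothing on $\Omega$, preserves integrality, and gives
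$$\sum_i\|g_i\|_{L^2(\mathbb R)}\le CV.\tag{3}$$

To separate directions we would like to use the multiplier $\operatorname{sgn}(s)$, but its kernel decays slowly. The next lemma makes it almost local by multiplying it by an exponential sum with integer coefficients. The pigeonhole step is the classical one for polynomials with small coefficients and a zero of high order; compare Bloch and Pólya [4].

**Lemma 4.** *Let $J\ge1$ be an integer and $L=4J^2$. There are a nonzero sum*
$$P(s)=\sum_{k=0}^{L-1}p_k\,e(-ks/L),\qquad p_k\in\{0,\pm1\},\quad P(0)=0,$$
*and a Fourier transform $P^*$ of a distribution supported in $[-4,4]$, such that*
$$|P^*(s)-\operatorname{sgn}(s)P(s)|\le C2^{-J}\qquad(s\in\mathbb R).$$

*Proof.* For $\epsilon\in\{0,1\}^L$ consider the $J$ moments $\sum_k\epsilon_k(k/L)^j\in[0,L]$, $0\le j<J$. Their vector lies in one of $(L2^J+1)^J$ half-open boxes of side $2^{-J}$. Since $L\le4^J$, there are fewer than $16^{J^2}=2^L$ boxes. So two vectors $\epsilon$ share a box. Their difference $(p_k)$ is nonzero, and its moments $m_j=\sum_kp_k(k/L)^j$ satisfy $|m_j|<2^{-J}$ for $j<J$. In particular the integer $m_0$ is zero. Also $|m_j|\le L$ for all $j$.

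The continuous function $\operatorname{sgn}(s)P(s)$ is the Fourier transform of
$$\kappa(t)=\frac i\pi\sum_kp_k\,\mathrm{p.v.}\frac1{t-k/L}.$$
For $|t|\ge4$,
$$\pi|\kappa(t)|=\Big|\sum_{j\ge1}m_jt^{-j-1}\Big|\le C(2^{-J}+L4^{-J})t^{-2}\le C2^{-J}t^{-2}.$$
Thus the part of $\kappa$ on $|t|>4$ has $L^1$ norm at most $C2^{-J}$. Remove it, and let $P^*$ be the Fourier transform of the rest. ∎

**Theorem 1.** *For all $M,V\ge1$ there is $f\in \mathrm{Lip}_M\alpha$ with $\|f\|_\infty\le M$ such that every integer ridge sum $G$ of size at most $V$ satisfies*
$$\|f-G\|_2\ge c\left(\frac{M}{\log^{10\alpha}(2MV)}\right)^{\gamma}.\tag{4}$$

*Proof.* Let $J=\lceil C_1\log(2MV)\rceil$, where $C_1$ will be large, and take $L,P,P^*$ from Lemma 4. Let $\beta=\max|P|$. By Parseval's identity and the triangle inequality, $1\le\beta\le L$. As $P$ has period $L$, there is $s_0\in[L,2L]$ with $|P(s_0)|=\beta$. Put
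$$B=\beta^{2(d-1)},\qquad b=\tfrac12L^{-2(d-1)},\qquad r=\frac1{64d}.$$
Then $bB\le\frac12$.

*The target.* Let $K$ be a power of $2$. For $k\in\{0,\dots,K-1\}^{d-1}$ put
$$\xi_k=\frac{s_0}{r}(2k_1+1,\dots,2k_{d-1}+1,2K),\qquad \varepsilon_k=\eta_{k_1}\cdots\eta_{k_{d-1}},$$
with the signs of (F2), and define
$$f(x)=b\sum_k\varepsilon_k\cos(2\pi\xi_k\cdot x).$$
The sum $\sum_k\varepsilon_ke(\xi_k\cdot x)$ is a unimodular factor times a product of $d-1$ sums from (F2). Hence $|f|\le b(2K)^{(d-1)/2}$ on $\mathbb R^d$. By (F3) and the inequality $\min(1,t)\le t^\alpha$, both $\sup|f|$ and the $\alpha$-Hölder constant of $f$ are at most
$$C_2\,bK^{(d-1)/2}(LK)^\alpha,\tag{5}$$
where $C_2\ge1$.

Choose $K$ to be the largest power of $2$ for which (5) is at most $M$. It exists when $C_1$ is large, because $C_2bL^\alpha\le C_2/L\le1$. This choice gives $K^{d-1}\le M^2/b^2$, so
$$\delta:=b^{-1}2^{-J}(V+K^{d-1})\le C\,2^{-J}J^{12(d-1)}M^2V.\tag{6}$$
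By increasing $C_1$ we can make $\delta$ smaller than any prescribed positive constant, uniformly in $M$ and $V$.

*The filters.* Given $k$ and $\xi\in\mathbb R^d$, let $\xi^{(i)}$ denote the coordinates of $\xi$, and write, for $1\le i<d$,
$$s_i=r\Big(\xi^{(i)}-\frac{k_i}K\xi^{(d)}\Big),\qquad s_i'=r\Big(\xi^{(i)}-\frac{k_i+1}K\xi^{(d)}\Big).$$
Define
$$\mu_k(\xi)=\prod_{i<d}\frac{P(s_i)P(s_i')-P^*(s_i)P^*(s_i')}2,\qquad
\nu_k(\xi)=\prod_{i<d}P(s_i)P(s_i')\frac{1-\operatorname{sgn}(s_is_i')}2 .$$
Each of $P(s_i),P(s_i'),P^*(s_i),P^*(s_i')$ is the Fourier transform of a distribution on a segment in $[-4r,4r]^d$. Since $8(d-1)r\le\frac18$, the function $\mu_k$ is a local multiplier. Write $T_k=T_{\mu_k}$. Lemma 4 and $\beta\ge1$ give
$$|\mu_k-\nu_k|\le CB2^{-J}\quad\text{on }\mathbb R^d.\tag{7}$$

Because $P(0)=0$, the function $\nu_k$ equals $\prod_iP(s_i)P(s_i')$ on the double cone
$$\Gamma_k=\Big\{\xi:\ \xi^{(d)}\ne0,\quad \frac{k_i}K<\frac{\xi^{(i)}}{\xi^{(d)}}<\frac{k_i+1}K\ \text{ for all } i<d\Big\}$$
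and vanishes elsewhere. These cones are disjoint, so $\sum_k|\nu_k|^2\le B^2$. By (6) and (7), $\sum_k|\mu_k|^2\le CB^2$. Plancherel's theorem gives
$$\sum_k\|T_k(f-G)\|^2_{L^2(\Omega')}\le CB^2\|f-G\|_2^2.\tag{8}$$

*The filtered network.* Fix a unit vector $u$. If $u\notin\Gamma_k$, then $\nu_k(su)=0$ for all $s$. If $u\in\Gamma_k$, then $s\mapsto\nu_k(su)$ is a product of dilates of $P$, and hence a finite sum of exponentials with integer coefficients. In both cases this one-dimensional multiplier sends $g$ to an integer combination of translates of $g$. It therefore preserves integer-valued functions.

Apply this to every term of $G$. By Lemma 3, (3) and (7), there is an integer-valued function $Z_k$ on $\Omega'$ with
$$\|T_kG-Z_k\|_{L^2(\Omega')}\le CB2^{-J}V\le C\delta bB.\tag{9}$$

*The filtered target.* At $\xi=\xi_k$ we have $s_i=s_0$ and $s_i'=-s_0$. Since $P(-s_0)=\overline{P(s_0)}$, it follows that $\nu_k(\pm\xi_k)=B$. For $l\ne k$ we have $\pm\xi_l\in\Gamma_l$, so $\nu_k(\pm\xi_l)=0$. Therefore, on $\Omega'$,
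$$|T_kf(x)-bB\varepsilon_k\cos(2\pi\xi_k\cdot x)|\le CbK^{d-1}B2^{-J}\le C\delta bB.\tag{10}$$

As $bB\le\frac12$, zero is a nearest integer to $bB\varepsilon_k\cos(2\pi\xi_k\cdot x)$. Also $\|\cos(2\pi\xi_k\cdot x)\|_{L^2(\Omega')}\ge c$, as one sees by integrating in $x_d$, where the frequency exceeds $2$. So (9) and (10) give
$$\|T_k(f-G)\|_{L^2(\Omega')}\ge(c-C\delta)bB\ge\tfrac c2\,bB$$
once $C_1$ is large enough. There are $K^{d-1}$ indices $k$, and (8) yields
$$\|f-G\|_2\ge c\,bK^{(d-1)/2}.$$

By maximality, $K^{\alpha+(d-1)/2}\ge cM/(bL^\alpha)$. Since $(d-1)(1-\gamma)=2\alpha\gamma$,
$$bK^{(d-1)/2}\ge c\,b^{1-\gamma}(M/L^\alpha)^\gamma\ge c\,(M/L^{5\alpha})^\gamma .$$
Finally $L\le C\log^2(2MV)$, which proves (4). ∎

The second obstruction comes from the hidden weights alone. Vectors of $n$-bit integers leave gaps in the set of directions.

**Theorem 2.** *For all $n\ge1$ and $M>0$ there is $f\in \mathrm{Lip}_M\alpha$ such that every $G\in \mathrm{NW}_n^{\mathbb R}$ satisfies*
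$$\|f-G\|_2\ge cM(n2^n)^{-\alpha}.$$

*Proof.* Let $J=C_3n$, with $C_3$ a large integer, and let $\Lambda=4J$. The function
$$\rho(\zeta)=\prod_{i=1}^d\left(\frac{\sin(\pi\zeta_i/\Lambda)}{\pi\zeta_i/\Lambda}\right)^J$$
is the Fourier transform of a probability measure on $[-\frac18,\frac18]^d$. It satisfies $|\rho(\zeta)|\le2^{-J}$ when $|\zeta|_\infty\ge\Lambda$. Put $\xi=(4\Lambda Q,2\Lambda,0,\dots,0)$ and $\mu(\zeta)=\rho(\zeta-\xi)$. This is a local multiplier with $|\mu|\le1$.

Let $w\in\mathbb Z^d$, $|w|_\infty\le Q$ and $s\in\mathbb R$. If $|sw_2-2\Lambda|<\Lambda$, then $w_2\ne0$ and $|s|<3\Lambda$, so $|sw_1-4\Lambda Q|>\Lambda$. Thus $|sw-\xi|_\infty\ge\Lambda$ in every case, and $|\mu(sw)|\le2^{-J}$.

Take $f(x)=b\cos(2\pi\xi\cdot x)$ with $b=cM(\Lambda Q)^{-\alpha}$, so that $f\in \mathrm{Lip}_M\alpha$. We may assume $\|f-G\|_2\le b$. By Lemma 2, $G$ is then a ridge sum of size at most $2^{Cn}b$, with directions parallel to vectors $w$ as above. Lemma 3 and (3) give $\|T_\mu G\|_{L^2(\Omega')}\le C2^{Cn-J}b$.

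On the other hand, $\mu(\xi)=1$ and $|\mu(-\xi)|\le\frac12$, so $|T_\mu f|\ge b/4$ on $\Omega'$. For large $C_3$ we conclude that
$$\|f-G\|_2\ge\|T_\mu(f-G)\|_{L^2(\Omega')}\ge cb.\qquad∎$$

We turn to the construction. We first approximate one frequency band, using integer hidden weights and real output weights. The idea is to expand in a Fourier series, replace $w\cdot x$ by its integer part, and average over the period. The averaging keeps the mass small.

**Lemma 5.** *Let $\lambda\ge1$, and let $D\ge16\lambda$ be an integer. Let $g$ be a real Schwartz function with $|g(x)|\le A(1+|x|)^{-d-1}$, $\hat g(0)=0$, and $\hat g(\xi)=0$ for $|\xi|_\infty>2\lambda$. If $\lambda>1$, assume also that $\hat g(\xi)=0$ for $|\xi|_\infty<\lambda/2$. Then there is a network $H$ with real output weights, with integer hidden weights and thresholds of modulus at most $dD$, and with mass at most $CA\lambda^{(d+1)/2}$, such that*
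$$\|g-H\|_2\le CA(\lambda/D)^{5/4},\qquad \|g-H\|_\infty\le CA(\lambda/D)\log D .$$

*Proof.* Put $\tau_0=2\lambda/D$ and $I=[\tau_0,2\tau_0]\subset(0,\frac14]$. For $\tau\in I$, Poisson summation gives
$$\Phi_\tau(y):=\sum_{u\in\mathbb Z^d}g\Big(\frac{y+u}\tau\Big)=\sum_{0<|w|_\infty\le D}a_w(\tau)e(w\cdot y),\qquad a_w(\tau)=\tau^d\hat g(\tau w).$$
The decay of $g$ gives $\sup|\Phi_\tau|\le CA$ and $\int_\Omega|\Phi_\tau|\le CA\tau^d$. By Parseval's identity and the same decay,
$$\sum_w|a_w(\tau)|^2\le CA^2\tau^d,\qquad |\Phi_\tau(\tau x)-g(x)|\le CA\tau^{d+1}\quad(x\in\Omega).\tag{11}$$
Define
$$F_w(k)=\frac1{\tau_0}\int_Ia_w(\tau)\,e\big(\tau(k+\tfrac12)\big)\,d\tau,\qquad H(x)=\sum_wF_w(\lfloor w\cdot x\rfloor).$$
We estimate this complex-valued function. Taking its real part at the end increases neither the errors nor the mass.

*Mass.* On $\Omega$,
$$F_w(\lfloor w\cdot x\rfloor)=F_w(-dD)+\sum_{-dD<k\le dD}\big(F_w(k)-F_w(k-1)\big)\sigma(w\cdot x-k).$$
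So $H$ is a network of the required form, with at most $CD^{d+1}$ neurons. By Parseval's identity and (11),
$$\sum_w\sum_{k\in\mathbb Z}|F_w(k)-F_w(k-1)|^2=\frac4{\tau_0^2}\int_I\sin^2(\pi\tau)\sum_w|a_w(\tau)|^2\,d\tau\le CA^2\tau_0^{d+1}.$$
By Cauchy–Schwarz, the mass is at most $CA(D\tau_0)^{(d+1)/2}\le CA\lambda^{(d+1)/2}$.

*Error in $L^2$.* The Fourier transform of $t\mapsto F_w(\lfloor t\rfloor)$ vanishes outside $I+\mathbb Z$. At $\tau+l$, with $\tau\in I$ and $l\in\mathbb Z$, it equals
$$\frac{a_w(\tau)}{\tau_0}\,\frac{\sin\pi\tau}{\pi(\tau+l)}.$$
By (11), the parts with $l=0$ contribute to $H(x)$ the amount
$$\frac1{\tau_0}\int_I\frac{\sin\pi\tau}{\pi\tau}\,\Phi_\tau(\tau x)\,d\tau=g(x)+O(A\tau_0^2).$$
Let $R_w(t)$ be the remaining part of $F_w(\lfloor t\rfloor)$. Then $\hat R_w(s)=0$ for $|s|<\frac34$, and (11) gives
$$\sum_w\|R_w\|^2_{L^2(\mathbb R)}\le CA^2\tau_0^{d+1}.$$

Group the vectors $w$ by the first index $i$ with $|w_i|=|w|_\infty$ and by the value $q=w_i$. In one group $W$, let $w'$ and $x'$ denote the other coordinates. Extending the integral in $x_i$ to $\mathbb R$ and using Plancherel's theorem, we get
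$$\Big\|\sum_{w\in W}R_w(w\cdot x)\Big\|_2^2\le\frac1{|q|}\int_{\mathbb R}\int_{[0,1]^{d-1}}\Big|\sum_{w\in W}\hat R_w(s)e(sw'\cdot x')\Big|^2dx'\,ds\le\frac{3^{d-1}}{|q|}\sum_{w\in W}\|R_w\|_{L^2(\mathbb R)}^2 .$$
The last step holds because, for $|s|\ge\frac34$, the exponentials are orthogonal on $[0,\ell]^{d-1}$, where $\ell\in[1,3]$ is a multiple of $1/|s|$. Summing over the groups by Cauchy–Schwarz gives
$$\Big\|\sum_wR_w(w\cdot x)\Big\|_2\le CA\tau_0^{(d+1)/2}\Big(\sum_q\frac1{|q|}\Big)^{1/2}.$$
If $\lambda>1$, only $D/8\le|q|\le D$ contribute, and the last sum is bounded. If $\lambda=1$, it is at most $C\log D\le C\tau_0^{-1/2}$. Since $d\ge2$, both cases give the stated $L^2$ bound.

*Uniform error.* Fix $x\in\Omega$. By Lemma 1, its cell of level $D$ contains a point $y\in q^{-1}\mathbb Z^d$, where now $q\le(2D)^C$. For $t\in q^{-1}\mathbb Z$, discrete Fourier inversion gives
$$e(\tau\lfloor t\rfloor)=\sum_{-q/2<l\le q/2}b_l\,e((\tau+l)t),\qquad b_l=\frac1q\sum_{j=0}^{q-1}e\Big(-\frac{(\tau+l)j}q\Big).$$
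Here $|b_0-1|\le2\pi\tau$. For $l\ne0$ we have $|\tau+l|/q\le\frac58$, and therefore
$$|b_l|=\frac{\sin\pi\tau}{q\,|\sin(\pi(\tau+l)/q)|}\le\frac{C\tau}{|l|}.$$
Since $\lfloor w\cdot x\rfloor=\lfloor w\cdot y\rfloor$, it follows that
$$\sum_wa_w(\tau)e(\tau\lfloor w\cdot x\rfloor)=\sum_lb_l\,\Phi_\tau((\tau+l)y)=\Phi_\tau(\tau y)+O(A\tau\log D).$$
By (F3), the bound $|x-y|\le\sqrt d/D$, and (11), we have $\Phi_\tau(\tau y)=g(x)+O(A\tau)$. Multiply by $e(\tau/2)=1+O(\tau)$ and average over $I$. This gives $|H(x)-g(x)|\le CA\tau_0\log D$. ∎

The next lemma makes the output weights integers. It is a standard combination of (F1) with the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [8]; see also [9].

**Lemma 6.** *Let $H$ be a real step network of mass at most $V$, where $V\ge1$. There is a network $G$ with the same neurons, integer output weights and mass at most $V$ such that $\|H-G\|_\infty\le CV^{(d-1)/(2d)}$.*

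*Proof.* Round $z_0$ to a nearest integer. Treating positive and negative weights separately, we may assume $z_i\ge0$ for $i\ge1$. Round these weights down to multiples of $2^{-s}$, with $s$ so large that the total change is at most $1$.

Suppose the current weights are multiples of $2^{-j}$, where $j\ge1$. Let $I$ index the odd multiples, so that $|I|\le2^jV$. Any $k$ hyperplanes in $\mathbb R^d$ determine at most $Ck^d$ sign patterns. Hence (F1) applies to the sets $\{i\in I:w_i\cdot x+\theta_i\ge0\}$, $x\in\Omega$. Take its signs $\chi_i$, and reverse all of them if necessary so that $\sum_I\chi_i\le0$.

Add $2^{-j}\chi_i$ to $z_i$ for $i\in I$. The new weights are nonnegative multiples of $2^{1-j}$, and the mass has not increased. The network changes uniformly by at most $C2^{-j}(2^jV)^{(d-1)/(2d)}$. Summing over $j=s,\dots,1$ proves the lemma. ∎

**Theorem 3.** *Let $n\ge1$, $M\ge1$ and $f\in \mathrm{Lip}_M\alpha$. There are $G_2,G_\infty\in \mathrm{NW}_n$ with*
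$$\|f-G_2\|_2\le C\big[M2^{-n\alpha}+M^\gamma\big],\qquad \|f-G_\infty\|_\infty\le C\big[M(n^22^{-n})^{\alpha}+M^\gamma\big].$$
*Each is an integer constant plus at most $CM^{2d/(2\alpha+d-1)}$ neurons with output weights $\pm1$.*

*Proof.* After subtracting an integer we may assume $|f(0)|\le1$. Extend $f$ to $\mathbb R^d$ with the same Hölder constant, and multiply by a fixed smooth cutoff equal to $1$ on $\Omega$. Then add a multiple of a fixed bump supported outside $\Omega$ to make the integral zero. The result, still called $f$, has a fixed compact support. Its supremum and Hölder constant are at most $CM$.

Let $\varphi$ be smooth, real and even, equal to $1$ for $|\xi|_\infty\le1$ and to $0$ for $|\xi|_\infty\ge2$. Define
$$\hat f_1=\varphi\hat f,\qquad \hat f_\lambda(\xi)=\big(\varphi(\xi/\lambda)-\varphi(2\xi/\lambda)\big)\hat f(\xi)\quad(\lambda=2,4,8,\dots).$$
For powers of two $\lambda$ and $m$ we have
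$$|f_\lambda(x)|\le CM\lambda^{-\alpha}(1+|x|)^{-d-1},\qquad \Big\|f-\sum_{\lambda\le m}f_\lambda\Big\|_\infty\le CMm^{-\alpha}.$$
The bound for $f_1$ is immediate. The others follow by integrating $f(x-y)-f(x)$ against the corresponding dilated Schwartz kernel. Indeed, this difference is at most $CM|y|^\alpha$ in modulus and vanishes unless $|y|\ge|x|-C$.

Put $D=\lfloor Q/d\rfloor$, and let $m\le D/16$ be a power of two. Apply Lemma 5 to each $f_\lambda$ with $\lambda\le m$, and add the at most $n$ resulting networks. We obtain $H\in \mathrm{NW}_n^{\mathbb R}$ of mass at most $V=CMm^{(d+1)/2-\alpha}$, with
$$\|f-H\|_2\le CMm^{-\alpha},\qquad\|f-H\|_\infty\le CMm^{-\alpha}\Big(1+\frac{mn^2}D\Big).\tag{12}$$

Let $m_*=M^{2/(2\alpha+d-1)}$. For $G_2$, take the largest power of two $m\le\min(m_*,D/16)$. For $G_\infty$, take the largest power of two $m\le\min(m_*,D/(16n^2))$. If no such $m\ge1$ exists, then $n\le C$ and a constant network suffices. Otherwise, the relevant error in (12) is at most $C\varepsilon$, where $\varepsilon=Mm^{-\alpha}$. Since $Mm_*^{-\alpha}=M^\gamma$, this is within the claimed bound.

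The inequality $m\le m_*$ means that $m^{(d-1)/2}\le\varepsilon$. Hence
$$V=C\varepsilon m^{(d+1)/2}\le C\varepsilon^{2d/(d-1)}.$$
So Lemma 6 makes the output weights integers at an additional uniform error $C\varepsilon$. Finally, replace a neuron of weight $z_i$ by $|z_i|$ copies of weight $\pm1$. The number of these neurons is at most $V\le Cm_*^d=CM^{2d/(2\alpha+d-1)}$. ∎

This neuron count is nearly optimal once there are enough bits for $M^\gamma$ to be the leading term. With $N=M^{2d/(2\alpha+d-1)}$, the error is $CM^\gamma=CMN^{-\alpha/d}$. Even with unrestricted real weights, $N\geq2$ step neurons have worst-case error at least $cM(N\log N)^{-\alpha/d}$; see [17, Section 2].

We can now combine the bounds.

**Theorem 4.** *The inequalities (1) hold for all $n\ge1$ and $M\ge1$. Moreover, $E_2(n,M)\le C[M2^{-n\alpha}+M^\gamma]$.*

*Proof.* Theorem 3 gives the upper bounds, and Theorem 2 gives the first term of the lower bound. It remains to prove $E_2(n,M)\ge c(M/n^{10\alpha})^\gamma$.

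If $M^{1-\gamma}\ge(n2^n)^\alpha$, Theorem 2 already gives $E_2(n,M)\ge cM^\gamma$. Otherwise $\log M\le Cn$. Take $f$ from Theorem 1 with $V=2^{Cn+1}M$, where $C$ is the constant of Lemma 2. Let $G\in \mathrm{NW}_n$. If $\|f-G\|_2\ge M$, there is nothing to prove. If not, then $\|G\|_2\le2M$, and by Lemma 2, $G$ equals almost everywhere an integer ridge sum of size at most $V$. Since $\log(2MV)\le Cn$, inequality (4) completes the proof. ∎

These results show what becomes of the one-variable statements of [2].

First, no constant can replace the $1/4$ of [2, Theorem 2] when $d\ge2$. Take $M$ large and $n=\lceil\alpha^{-1}\log_2M\rceil$. By (12) with $m$ of order $D$, real output weights give $L^2$ error $O(1)$ on $\mathrm{Lip}_M\alpha$. By Theorem 4, integer output weights give worst-case error $M^{\gamma+o(1)}$.

Second, the error $1$ of [2, Theorem 3] needs only $\log_2M+O(1)$ bits in one variable. For $d\ge2$, Theorem 4 shows that it requires at least $cM^{1/(10\alpha)}$ bits. Even if the hidden weights are arbitrary reals, uniform error $1$ on $\mathrm{Lip}_M\alpha$ requires
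$$N\ge\exp\big(cM^{1/(10\alpha)}\big)$$
neurons for large $M$. This follows from Lemma 2 and Theorem 1 with $V=2M(4N+1)$.

Third, [2] proposes to improve the signal-to-noise ratio by enlarging the target before approximating it. Suppose $f\in \mathrm{Lip}_1\alpha$ is multiplied by $M$ and the output is divided by $M$. If $n\ge\frac2{2\alpha+d-1}\log_2M$ and $n=M^{o(1)}$, Theorem 4 shows that the worst-case error is
$$M^{-2\alpha/(2\alpha+d-1)+o(1)}$$
in both norms. The method therefore still works in several variables, but its error falls with this exponent instead of as $M^{-1}$.

## 4. Conclusions

For step networks with one hidden layer and $n$-bit integer weights, we have determined the worst-case $L^2$ and uniform errors on $\mathrm{Lip}_M\alpha$ in every dimension $d\ge2$, up to powers of $n$. The hidden weights contribute $M2^{-n\alpha}$ and the output weights contribute $M^{(d-1)/(2\alpha+d-1)}$. Output weights $\pm1$ suffice, apart from the constant term. No integer-valued activation improves the second exponent for networks whose size, in the sense of Definition 3, is polynomial in $M$.

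Two questions remain open. We have not found the exact powers of $n$ in (1). Also, the lower bound weakens when the word length itself is a power of $M$, and it is only a constant when $n$ is of order $M^{1/(10\alpha)}$. We do not know whether the order $M^\gamma$ persists when both the word length and the width are completely unrestricted.
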